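# IRRELEVANT INPUTS, LOCAL MINIMA, AND LINEAR DIFFUSIONS, WITH APPLICATION TO NEURAL NETWORK SIGNIFICANCE TESTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A trained network may use inputs that are irrelevant to its target. We determine the input distributions for which the unpenalized population risk can trap a network in this state. The inputs must have a joint density and finite variances, but may be arbitrarily dependent. Call a group of irrelevant inputs *dissipative* if it can be eliminated in stages by linear diffusions that preserve the input distribution. In that case, for every network with a trainable affine first layer and continuous risk, each strict local minimum gives the group zero weight, and each connected component of a strict sublevel set contains a network that does so. Otherwise, some least squares problem, with a fixed smooth map following the first layer, has a bounded component on which the group is always used. For a single input we make the condition explicit. Given a continuity assumption and at least two other inputs, its failure yields a nondegenerate local minimum that uses the input, for some target, in the ordinary logistic network of any width. At that minimum the bootstrap test of White and Racine rejects with probability tending to one. In dimension two or more, only the multivariate normal and Student $t$ laws are dissipative in every direction.

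## 1. INTRODUCTION

A significance test based on a neural network is meant to reveal something about the process that generated the data. White & Racine (2001) give bootstrap tests of the hypothesis that the optimal network has zero partial derivatives with respect to a group of inputs. They warn that this differs from the hypothesis of scientific interest, which is that the regression function does not involve those inputs. Their implementation exposes a second difficulty. Training delivers a local minimum, and each bootstrap fit is started from that minimum. The network actually tested is therefore the one at the bottom of whichever basin training has entered.

Suppose, for example, that a clinical measurement adds nothing to a diagnosis once several related measurements are known. Can the network settle at a stable solution that uses it anyway? If it can, more data will only make the false finding more significant. We ask for which joint distributions of the inputs this cannot happen, whatever the target and the architecture.

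Earlier work gives sufficient conditions. Li & Duan (1989) show that a misspecified single index fit with a convex criterion recovers the correct direction when the inputs have linear conditional means. Mousavi-Hosseini et al. (2023) show that, with standard Gaussian inputs and sufficiently strong weight decay, stochastic gradient descent removes irrelevant directions from the first layer. Closest to our work, Tsikouras et al. (2025) use Stein's lemma to prove that second order stationary points of smooth networks of any depth discard those directions. They require standard Gaussian inputs, trainable biases, and a positive weight decay. In these two papers the irrelevant inputs are independent of the relevant ones.

We give a necessary and sufficient condition for inputs that have a density and finite variances, without independence or a penalty. The joint distribution determines a linear image of the irrelevant inputs, which we call their *core*. A network with a trainable affine first layer can shed everything outside the core along a path on which the risk rises arbitrarily little. Conversely, a suitable network with fixed upper layers is trapped using the whole core. For one irrelevant input, under mild further conditions, we construct the trap in White and Racine's own logistic network with all weights trainable.

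Several ideas are borrowed. Tsikouras et al. (2025) combine a Stein identity with second order optimality. The maximum principle for Gaussian smoothing is familiar from scale space theory (Babaud et al. (1986)). Our Lemma A.1 is a continuous time form of the martingale that Furstenberg (1963) associates with a stationary measure. The scalar diffusions that arise are Pearson diffusions (Wong (1964), Forman & Sørensen (2008)). Ding, Li & Sun (2022) use linear independence to choose targets that make given weights a local minimum.

Section 2 states the classification. Section 3 draws its consequences for testing, Section 4 gives examples, and Section 5 concludes. All proofs are in the Mathematical Appendix.

## 2. WHICH INPUTS A NETWORK DISCARDS

### 2.1. The Setting and Two Null Hypotheses

Let $Y$ be the target. The inputs are $X\in\mathbb R^d$ and $Z\in\mathbb R^k$, with $d,k\ge1$, and the relevance of $Z$ is in question. Put $U=(1,X^T,Z^T)^T\in\mathbb R^p$, where $p=1+d+k$.

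**Assumption A.1:** $(X,Z)$ has a Lebesgue density and $E|U|^2<\infty$.

**Assumption A.2:** Network output is $f(u,w)=F(Wu,\theta)$ with $F$ measurable and $w=(W,\theta)$. The matrix $W$ ranges over $\mathbb R^{h\times p}$, and $\theta$ ranges over a metric space, possibly a single point. For a measurable loss $\ell\ge0$, the risk $\lambda(w)=E\,\ell(Y,f(U,w))$ is finite and continuous.

Any depth and any activation functions are allowed. We write $V$ for the last $k$ columns of $W$, which are the weights attached to $Z$.

**Assumption A.3:** Either $Y$ is independent of $Z$ given $X$, or $\ell$ is squared error, $EY^2<\infty$, and
$$E(Y\mid X,Z)=g(X).\tag{1}$$

This is the hypothesis of scientific interest. The hypothesis that White & Racine (2001) test is
$$\nabla_z f(U,w^*)=0\quad\text{a.s.},\tag{2}$$
where $w^*$ is the limit of the estimated weights. It holds whenever $V=0$ at $w^*$.

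Local minima of networks are often degenerate, so we also use a notion that needs no curvature. A *valley* is a connected component of $\{w:\lambda(w)<c\}$ for some $c$. A continuous descent path never leaves a valley, and a bounded valley in a Euclidean weight space contains a local minimum.

### 2.2. Groups of Inputs

Let $M_0,\dots,M_m$ be $p\times p$ matrices whose first $1+d$ rows vanish, and let $\beta^1,\dots,\beta^m$ be independent Brownian motions. The *linear diffusion*
$$dU_t=M_0U_t\,dt+\sum_{i=1}^m M_iU_t\,d\beta^i_t$$
moves $z$ and holds $x$ fixed. Its generator is
$$L\psi(u)=\nabla\psi(u)^TM_0u+\tfrac12\sum_{i=1}^m(M_iu)^T\nabla^2\psi(u)\,M_iu .$$
We call the diffusion *stationary* if
$$E\,L\psi(U)=0\quad\text{for all }\psi\in C_c^\infty(\mathbb R^p).\tag{3}$$
By truncation, (3) extends to every smooth $\psi$ with bounded second derivatives.

Let $C_i$ be the lower right $k\times k$ block of $M_i$, and let $G_t$ solve
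$$\dot G=\mathcal T(G)\equiv C_0^TG+GC_0+\sum_{i=1}^mC_i^TGC_i,\qquad G_0=I.$$
If two solutions of the diffusion share their Brownian motions and start a vector $e\in\mathbb R^k$ apart, then $e^TG_te$ is their mean squared distance at time $t$. The *decay space* of the diffusion is the subspace
$$D=\{e\in\mathbb R^k: e^TG_te\to0\}.$$

We call $Z$ *rigid* given $X$ if every stationary linear diffusion has $D=\{0\}$. If $Z$ is not rigid, choose a stationary diffusion with $D\ne\{0\}$ and replace $Z$ by $B_1Z$, where $B_1$ has full row rank and kernel $D$. Repeat this with the pair $(X,B_1Z)$. After at most $k$ steps we reach a rigid vector
$$Z^\circ=BZ\in\mathbb R^r,\qquad 0\le r\le k,$$
which we call a *core* of $Z$ given $X$. When $r=0$, we call $Z$ *dissipative* given $X$. These definitions involve only the input distribution.

**Theorem 2.1:** *Suppose Assumption A.1 holds, and let $BZ\in\mathbb R^r$ be a core of $Z$ given $X$.*

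*(a) For every network, loss and target satisfying A.2 and A.3, every valley contains weights with $\ker V\supset\ker B$. The same inclusion holds at every strict local minimum of $\lambda(\cdot,\theta)$, for every $\theta$.*

*(b) If $r\ge1$, there are a bounded smooth $F:\mathbb R^{d+r}\to\mathbb R$ and a function $g\in C_c^\infty(\mathbb R^d)$ such that $\lambda(W)=E[g(X)-F(WU)]^2$ has a bounded valley throughout which $\operatorname{rank}V\ge r$ and $P[\nabla_zf(U,W)\ne0]>0$.*

*(c) The subspace $\ker B$ does not depend on the choices made in constructing the core.*

*In particular, $Z$ is dissipative given $X$ if and only if every valley of every problem satisfying A.2 and A.3 contains weights with $V=0$.* □

Part (a) rests on a mean value property. The first layer can absorb each random linear map produced by a stationary diffusion. This gives a random motion of the weights, defined without reference to the target, along which the risk is a martingale and the weights on the decay space die out. Part (b) says that no other mechanism removes inputs from all networks.

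Strictness in (a) is required only in the first layer. The usual rescaling symmetry between layers of a rectifier network is therefore no obstacle.

The map $F$ in (b) can be replaced by logistic layers with frozen weights, while keeping a bounded valley with $\operatorname{rank}V\ge r$. Indeed, the $F$ we construct is a continuous function of the logistic transforms of its arguments on the closed unit cube. A second hidden layer approximates it uniformly (Hornik, Stinchcombe & White (1989)), and the barrier around the valley survives small uniform changes in $F$.

### 2.3. A Single Input and the Logistic Network

Let $k=1$. We call $Z$ *Pearson given $X$* if there are an affine function $m(x)$ and a polynomial $q(x,z)$ of degree at most two, nonnegative on all of $\mathbb R^{d+1}$, such that
$$E\big[q(X,Z)\varphi'(Z)-(Z-m(X))\varphi(Z)\mid X\big]=0\quad\text{for all }\varphi\in C_c^\infty(\mathbb R).\tag{4}$$

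**Proposition 2.2:** *Under A.1 with $k=1$, $Z$ is dissipative given $X$ if and only if it is Pearson given $X$.* □

Equation (4) is the classical Stein form of Pearson's differential equation (see Diaconis & Zabell (1991)). Global nonnegativity of $q$ leaves three possibilities for the conditional law of $Z$:

- It is normal if $q$ does not involve $z$.
- It is Pearson type IV, which includes Student $t$, if $q(x,\cdot)$ is quadratic with no real root.
- It is an affine image of an inverse gamma law if $q(x,\cdot)$ has a double root.

Uniform, beta and gamma laws are excluded. The dependence on $x$ is also restricted, since one polynomial must serve for all $x$.

The network in Theorem 2.1(b) is built for the purpose. We next show that, for a single input, the standard network already detects failures of (4). Let $\sigma(t)=1/(1+e^{-t})$, let $W_j$ be the $j$th row of $W$, and consider
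$$f(u,w)=a_0+\sum_{j=1}^ha_j\sigma(W_ju),\tag{5}$$
with all weights trainable.

**Assumption A.4:** There is an open set $\Omega$, contained in the support of $X$, with $P[X\in\Omega]=1$. The conditional laws $\mu_x$ of $Z$, $x\in\Omega$, can be chosen atomless and such that $\int\varphi\,d\mu_x$ is finite and continuous in $x$ for every continuous $\varphi$ of at most quadratic growth.

**Theorem 2.3:** *Let $k=1$ and let A.1 and A.4 hold. Suppose that $d\ge2$, or that $Z$ is independent of $X$. Fix any width $h\ge1$, and let $\lambda(w)=E[g(X)-f(U,w)]^2$ with $f$ as in (5).*

*(a) If $Z$ is Pearson given $X$, then for every $g$ with $Eg(X)^2<\infty$, every strict local minimum of $\lambda$ has $V=0$.*

*(b) Otherwise, there are $g\in C_c^\infty(\mathbb R^d)$ and weights $w^\dagger$ at which $\nabla\lambda=0$, $\nabla^2\lambda$ is positive definite, every entry of $V$ is nonzero, and $\partial f/\partial z>0$ everywhere.* □

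Thus no fixed width, however large, enlarges the class of safe distributions. Because the Hessian in (b) is nonsingular, a local minimum using $Z$ persists under all sufficiently small mean square perturbations of $g$.

### 2.4. Unknown Directions

Often the target depends on an unknown set of linear combinations of the inputs. Say that a law on $\mathbb R^{d+1}$ is *dissipative in every direction* if, after every invertible affine change of coordinates, the last coordinate is dissipative given the others.

**Theorem 2.4:** *A law on $\mathbb R^{d+1}$, $d\ge1$, with a density and finite variances is dissipative in every direction if and only if it is multivariate normal, or multivariate Student $t$ with more than two degrees of freedom. For these laws, in any affine coordinates, every proper subset of the coordinates is dissipative given the rest.* □

Linear conditional means, which suffice for the convex problems of Li & Duan (1989), therefore do not suffice for networks. Every other elliptical law with a density and finite variances admits a trap.

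## 3. CONSEQUENCES FOR BOOTSTRAP TESTS

We use the following result of White & Racine (2001, Corollary 2.2 and Theorem 2.3). Let $\hat w_n$ minimize the empirical risk of an iid sample over a compact set $\mathcal W$ of Euclidean weights, and put
$$T_n=\sum_{t=1}^n|\nabla_zf(U_t,\hat w_n)|^2,$$
where $U_t$ now denotes the $t$th observation. Their Assumptions A.1–A.7, which we call the *WR conditions*, impose smoothness and domination. They also require a unique minimizer $w^*$ of $\lambda$ on $\mathcal W$, interior to $\mathcal W$, at which the Hessian and the score covariance are nonsingular.

Under these conditions, the recentered bootstrap statistic converges in distribution to $N^TQN$. Here $N$ is a centered normal vector with nonsingular covariance, and $Q=\frac12\nabla_w^2E|\nabla_zf(U,w^*)|^2$. If (2) holds, $T_n$ has the same limit. The test rejects when $T_n$ exceeds the $1-\alpha$ bootstrap quantile.

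Taking $\mathcal W$ to be a small ball around a local minimum describes training that remains in that minimum's basin.

**Corollary 3.1:** *(a) Suppose A.1–A.3 hold and $Z$ is dissipative given $X$. On every set $\mathcal W$ for which the WR conditions hold, the rejection probability tends to $\alpha$. The network may be misspecified, and $w^*$ need not be a global minimum.*

*(b) In the setting of Theorem 2.3(b), let $Y=g(X)+\epsilon$ with $\epsilon$ an independent standard normal error. Then (1) holds, and the WR conditions hold on a small closed ball around $w^\dagger$. On that ball the rejection probability tends to one.* □

Under the conditions of (a), a rejection is evidence about the regression function itself. In (b), all the regularity conditions for the bootstrap hold, yet the test declares an irrelevant input significant.

## 4. EXAMPLES

**Inputs confined to a box.** The simulations of White & Racine (2001) use two independent uniform inputs. Theorem 2.3(b) applies to that design, although the target it supplies differs from their linear one. For groups we have the following result, whatever the dependence.

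**Proposition 4.1:** *Under A.1, if the convex hull of the support of $(X,Z)$ is a bounded polytope, then $Z$ is rigid given $X$.* □

**Conditional heteroskedasticity.** Let $Z=m(X)+s(X)^{1/2}\zeta$, where $m$ is affine, $s$ is a positive polynomial of degree at most two, and $\zeta$ is independent of $X$. If $\zeta$ is standard normal, (4) holds with $q=s$. If $\zeta$ is Student $t$ with $\nu>2$ degrees of freedom, it holds with
$$q=\frac{\nu s(x)+(z-m(x))^2}{\nu-1}.$$
Now consider a finite variance autoregression with such errors, whose conditional mean is affine and whose conditional variance is quadratic in the preceding $d$ returns, as in an ARCH model. Eliminating one return at a time shows that any block of consecutive returns is dissipative given the $d$ returns before it. In contrast, $Z=e^{X_1}\zeta$ with normal $X$ and $\zeta$ is rigid, since (4) would force $q=e^{2x_1}$.

**A dissipative pair with no dissipative member.** Identify $\mathbb R^2$ with $\mathbb C$ and let
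$$Z=\int_0^\infty e^{-t+i\beta_t}\,dt$$
be independent of $X$. Its law is stationary for $dZ_t=(1-\frac32Z_t)\,dt+iZ_t\,d\beta_t$, whose solutions approach one another at rate $e^{-t}$. The Stratonovich vector fields $1-z$ and $iz$ generate a Lie algebra containing the constant fields $1$ and $i$. The adjoint generator is therefore hypoelliptic by Hörmander's (1967) theorem, so $Z$ has a density.

This pair is dissipative. Yet $|Z|\le1$, while all the laws listed after Proposition 2.2 are unbounded. Hence no single direction of $Z$ is dissipative given the remaining inputs. The classification for groups cannot be recovered by examining inputs one at a time.

## 5. CONCLUDING REMARKS

For inputs with a density and finite variances, the core identifies exactly the irrelevant directions that a network with a trainable affine first layer can be trapped into using. When the core is trivial, the White–Racine test has the correct asymptotic level for the scientific null at every local minimum that satisfies their regularity conditions.

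The results have limits. They describe the population risk, and do not say how often an algorithm enters a given valley or how quickly it moves there. For groups, our converse holds the upper layers fixed, and we have not proved it for the fully trainable network (5). Theorem 2.3(b) does not cover a single relevant input that is dependent on $Z$, although Theorem 2.1 does. Finally, we assume $d\ge1$. The hypothesis that all inputs are irrelevant, which White and Racine test for exchange rates, lies outside our scope.

## MATHEMATICAL APPENDIX

We write $\sim$ for equality in law and put $\tilde X=(1,X^T)^T$. Subtracting from $Z$ its linear projection on $\tilde X$ reparameterizes $W$ without changing $V$ or any decay space. Through the proof of Theorem 2.1 we may therefore assume $E(Z\tilde X^T)=0$. This property passes to linear images of $Z$.

For a matrix $B$ acting on $z$, write $\bar B=\operatorname{diag}(I_{1+d},B)$. Let
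$$\Gamma(Z)=\{O\in GL_k:(X,OZ)\sim(X,Z)\}.$$
This group is closed and preserves the covariance of $Z$, so it is a compact Lie group.

Given a stationary linear diffusion, take Brownian motions independent of the data and define
$$dA_t=A_t\Big(M_0\,dt+\sum_iM_i\,d\beta_t^i\Big),\qquad A_0=I,\qquad A_t=\begin{pmatrix}I&0\\ \eta_t&\Phi_t\end{pmatrix}.$$
Itô's formula gives $E(\Phi_t^TG\Phi_t)=e^{t\mathcal T}G$ for every symmetric $G$. Also, with $\zeta_i$ independent standard normal variables,
$$t^{-1/2}(A_t-I)\xrightarrow{d}\sum_{i\ge1}\zeta_iM_i\quad\text{as }t\downarrow0.\tag{6}$$

**Lemma A.1:** *For every bounded stopping time $\tau$ of the Brownian filtration, $A_\tau U\sim U$. Moreover, $\sup_tE|A_t|^2<\infty$.*

**Proof:** For $\psi\in C_c^\infty$, the function $H(A)=E\psi(AU)$ is bounded and twice continuously differentiable. By Itô's formula, the drift of $H(A_t)$ at $A_t=A$ is $E\,L\psi_A(U)$, where $\psi_A(u)=\psi(Au)$. This vanishes by (3). Thus $H(A_t)$ is a bounded martingale, and $E\psi(A_\tau U)=E\psi(U)$. The last claim follows because $E|A_tU|^2=E|U|^2$ and $E(UU^T)$ is positive definite. □

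**Lemma A.2:** *Let a stationary linear diffusion have decay space $D$. Let $B$ have full row rank and kernel $D$, and put $U'=\bar BU$.*

*(a) For $e\in D$, $E|\Phi_te|^2$ tends to zero exponentially.*

*(b) There is a square integrable random matrix $\Xi$, independent of $U'$, such that $\bar B\Xi=I$ and $\Xi U'\sim U$.*

*(c) If $D=\{0\}$, then for each $i\ge1$, $M_i=\operatorname{diag}(0,C_i)$ with $C_i$ in the Lie algebra of $\Gamma(Z)$.*

**Proof:** By Lemma A.1, $G_t=E(\Phi_t^T\Phi_t)$ is bounded. It solves a linear equation with constant coefficients, so it is a trigonometric polynomial plus an exponentially small term. Its long run average $G_*$ is positive semidefinite and satisfies $\mathcal TG_*=0$. The trigonometric part of $e^TG_te$ is nonnegative by almost periodicity, so it vanishes if its average does. Hence $D=\ker G_*$, and (a) follows.

Two choices of $B$ differ by an invertible factor, so we may take $B^TB=G_*$. Then $E|B\Phi_tz|^2=|Bz|^2$ for every $z$. Using Lemma A.1 and $E(Z\tilde X^T)=0$, we get
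$$E|BZ|^2=E|B\Phi_tZ+B\eta_t\tilde X|^2=E|BZ|^2+E|B\eta_t\tilde X|^2 .$$
Thus $B\eta_t=0$ a.s., and $(X,B\Phi_tZ)\sim(X,BZ)$.

Now $E(|B\Phi_tZ|^2\mid Z)=|BZ|^2$, while $E|B\Phi_tZ|=E|BZ|$. Equality in Jensen's inequality forces $|B\Phi_tZ|=|BZ|$ a.s. Since $Z$ has a density and is independent of $\Phi_t$, it follows that $B\Phi_t=O_tB$ with $O_t$ orthogonal.

Let $\chi(a,b)$ be the characteristic function of $(X,BZ)$. We have $\chi(a,b)=E\chi(a,O_t^Tb)$. Each function $\chi(a,O^Tb)$, with $O$ orthogonal, has the same norm as $\chi$ in $L^2$ of the standard Gaussian measure. By strict convexity, $\chi(a,O_t^Tb)\equiv\chi(a,b)$ a.s. We have shown that
$$\bar BA_t=\bar O_t\bar B,\qquad O_t\in\Gamma(BZ)\quad\text{a.s.}\tag{7}$$

If $D=\{0\}$, (7) says that $\eta_t=0$ and $\Phi_t\in\Gamma(Z)$. The limit in (6) then lies in the tangent space at the identity of $\{\bar O:O\in\Gamma(Z)\}$. This proves (c).

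For (b), let $(A,O)$ be a subsequential limit in law of $(A_t,O_t)$ as $t\to\infty$, taken independent of $U$. Then $A$ is square integrable, $AU\sim U$, and $\bar BA=\bar O\bar B$. By (a), $A$ annihilates $\ker\bar B$, so $A=A'\bar B$ with $\bar BA'=\bar O$. Put $\Xi=A'\bar O^{-1}$. Then $\bar B\Xi=I$, and
$$\Xi U'\sim A'U'=AU\sim U.\qquad\square$$

Multiplying independent matrices from part (b), one for each step of the reduction, shows that (b) also holds when $BZ$ is a core.

**Proof of Theorem 2.1(a):** Fix $\theta$ and suppress it. Under either form of A.3,
$$\lambda(W)=\lambda_0+E\Lambda(X,WU)\tag{8}$$
for a constant $\lambda_0\ge0$ and a measurable $\Lambda\ge0$. Take the diffusion used in the first step of the reduction, with decay space $D$. Since $A_t$ leaves $x$ fixed, Lemma A.1 gives
$$E\lambda(WA_\tau)=\lambda(W)\tag{9}$$
for every bounded stopping time $\tau$. The last $k$ columns of $WA_t$ are $V\Phi_t$.

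Let $W$ lie in a valley of level $c$. Choose $c'$ with $\lambda(W)<c'<c$, and let $\tau$ be the first time that $\lambda(WA_t)\ge c'$. Applying (9) at $\tau\wedge t$ gives $c'P[\tau\le t]\le\lambda(W)$. Hence $P[\tau=\infty]>0$.

Let $\Pi$ be the orthogonal projection on $D$. Lemmas A.1 and A.2(a) and Fatou's lemma give
$$\liminf_{n\to\infty}\big(|A_n|^2+n|\Phi_n\Pi|^2\big)<\infty\quad\text{a.s.}$$
Choose a path with this property and with $\tau=\infty$. The closure of $\{WA_t:t\ge0\}$ is connected and lies in $\{\lambda\le c'\}$, so it lies in the valley. It contains a point with $D\subset\ker V$.

Next let $W$ be a strict local minimum. Let $\tau$ be the exit time of $WA_t$ from an open ball around $W$ on whose closure $W$ is the unique minimizer. By (9), $WA_{\tau\wedge t}=W$ a.s. for each $t$. Thus $\tau=\infty$ and $V=V\Phi_t$ a.s. Lemma A.2(a) now gives $D\subset\ker V$.

Finally, weights with $D\subset\ker V$ have the form $W'\bar B_1$. As a function of $W'$, the risk again has the form (8), with inputs $(X,B_1Z)$. Each of its valleys lies in a valley of $\lambda$ of the same level, and strict local minima remain strict under restriction. Repeating the argument at each step of the reduction proves (a). □

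**Proof of Theorem 2.1(b):** Normalize $Z^\circ=BZ$ to have identity covariance. Then $\Gamma=\Gamma(Z^\circ)$ consists of orthogonal matrices, and its Lie algebra $\mathfrak g$ of skew symmetric ones. Let $S_0=[\,0\ \ B\,]\in\mathbb R^{r\times p}$, so that $S_0U=Z^\circ$. Let $\mathcal N$ be a complement of $\mathfrak gS_0$ in $\mathbb R^{r\times p}$.

Call $\psi\in C_c^\infty(\mathbb R^d\times\mathbb R^r)$ *invariant* if $\psi(x,Os)=\psi(x,s)$ for all $O\in\Gamma$. For such $\psi$ put
$$\Psi(S)=E\psi(X,SU),\qquad S\in\mathbb R^{r\times p}.$$

*Step 1. For some invariant $\psi$, the restriction of $\Psi$ to $S_0+\mathcal N$ has zero gradient and positive definite Hessian at $S_0$.*

Suppose not. The restricted Hessians of those $\Psi$ whose restricted gradient vanishes form a linear space that misses the positive definite cone. By separation, some nonzero positive semidefinite matrix is orthogonal to that space. Pairing the Hessian with this matrix is then a linear combination of the gradient functionals. Hence there are $N_0,\dots,N_m\in\mathcal N$, with $N_1,\dots,N_m$ not all zero, such that
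$$E\Big[\nabla_s\psi(X,Z^\circ)^TN_0U+\tfrac12\sum_{i\ge1}(N_iU)^T\nabla_s^2\psi(X,Z^\circ)N_iU\Big]=0\tag{10}$$
for every invariant $\psi$.

Put $U^\circ=\bar BU$. By Lemma A.2(b), $(U^\circ,U)\sim(U^\circ,\Xi U^\circ)$, so we may replace $U$ in (10) by $\Xi U^\circ$. Let $O$ have Haar distribution on $\Gamma$, independently of everything else. For an arbitrary $\psi\in C_c^\infty$, apply (10) to the invariant function $E\psi(x,Os)$. The vector $\bar OU^\circ$ has the law of $U^\circ$ and is independent of $(O,\Xi)$. Therefore (10) holds for all $\psi\in C_c^\infty$ with $N_iU$ replaced by $N_i'U^\circ$, where
$$N_i'=ON_i\Xi\,\bar O^{-1}$$
is independent of $U^\circ$.

Average over $(O,\Xi)$ and write the positive semidefinite tensor $\sum_{i\ge1}E(N_i'\otimes N_i')$ as a finite sum of squares. This produces a stationary linear diffusion for $(X,Z^\circ)$. The span of its noise coefficients contains each $N_i'$, $i\ge1$, almost surely.

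Since $Z^\circ$ is rigid, Lemma A.2(c) applies. Conjugation by $\Gamma$ preserves $\mathfrak g$, so for $i\ge1$,
$$N_i\Xi\in\{[\,0\ \ C\,]:C\in\mathfrak g\}\quad\text{a.s.}\tag{11}$$
Skew symmetry now gives $(S_0U)^TN_iU=0$ a.s. By A.1 this is a polynomial identity in $(x,z)$. Use $z^\circ=Bz$ as part of a coordinate system and compare terms of degree one in $z^\circ$. They show that $N_iu$ involves only $z^\circ$, that is, $N_i=CS_0$ for a fixed matrix $C$. Then $N_i\Xi=[\,0\ \ C\,]$, and (11) gives $C\in\mathfrak g$. Thus $N_i\in\mathfrak gS_0\cap\mathcal N=\{0\}$ for all $i\ge1$, a contradiction.

*Step 2. A barrier around the orbit $\Gamma S_0$.*

Fix $\psi$ from Step 1. The map $(O,N)\mapsto O(S_0+N)$ on $\Gamma\times\mathcal N$ has surjective derivative at $(I,0)$, and $\Psi(OS)=\Psi(S)$. Hence $\Psi>\Psi(S_0)$ at all points near the compact orbit $\Gamma S_0$ but not on it. For every sufficiently small $\rho>0$ there is consequently a $\kappa>0$ with
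$$\Psi(S)\ge\Psi(S_0)+3\kappa\quad\text{when }\operatorname{dist}(S,\Gamma S_0)=\rho.\tag{12}$$
For small $\rho$, the last $k$ columns of $S$ have rank $r$ whenever this distance is at most $\rho$.

Also, $p_0=P[\nabla_s\psi(X,Z^\circ)\ne0]$ is positive. The derivative of a smooth function vanishes almost everywhere on its zero set. So $p_0=0$ would give $\nabla_s^2\psi(X,Z^\circ)=0$ a.s., contrary to Step 1.

*Step 3. The least squares problem.*

Take $c_0>\sup|\psi|$ and put $\phi=(c_0+\psi)^{1/2}$. Choose $\varepsilon>0$ with $(1+4c_0)\varepsilon<\kappa$ and $\varepsilon<p_0/2$. Choose $\gamma\in C_c^\infty(\mathbb R^d)$ such that $P[X\in\operatorname{supp}\gamma]<\varepsilon$ and such that, for each $i\le d$, $\gamma(x)=x_i$ on some open ball of positive probability. For a constant $R$, define
$$F(t,s)=R\gamma(t)+\phi(t,s),\qquad g=R\gamma .$$
Parameterize the first layer as $Wu=(x+\Delta u,\ Su)$, with $\Delta\in\mathbb R^{d\times p}$.

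The map $\Delta\mapsto\gamma(X+\Delta U)$ into $L^2$ is differentiable at zero, with derivative $\Delta\mapsto\nabla\gamma(X)^T\Delta U$. This derivative is injective, by the choice of the balls and A.1. For all sufficiently small $\delta>0$ we therefore have
$$\min_{|\Delta|=\delta}E[\gamma(X+\Delta U)-\gamma(X)]^2>0.\tag{13}$$
For small $\delta$ we also have, for $|\Delta|\le\delta$ and all $S$,
$$P[X+\Delta U\in\operatorname{supp}\gamma]<\varepsilon,\qquad E|\psi(X+\Delta U,SU)-\psi(X,SU)|<\varepsilon .$$

Let $\mathcal B$ be the compact set where $|\Delta|\le\delta$ and $\operatorname{dist}(S,\Gamma S_0)\le\rho$. At $(0,S_0)$ the risk is $\lambda_*=c_0+\Psi(S_0)$. Discarding the event on which either value of $\gamma$ is nonzero, and using $\phi^2\le2c_0$, gives
$$\lambda(\Delta,S)\ge c_0+\Psi(S)-(1+4c_0)\varepsilon\quad\text{on }\mathcal B,$$
for every $R$. By (12), $\lambda>\lambda_*+2\kappa$ on the part of the boundary of $\mathcal B$ where the distance equals $\rho$. By (13), the same holds on the part where $|\Delta|=\delta$, once $R$ is large. The valley of level $\lambda_*+\kappa$ that contains $(0,S_0)$ is thus contained in $\mathcal B$, where $\operatorname{rank}V\ge r$.

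It remains to check the derivative. The probability that the $z$-gradient of $\phi(x+\Delta u,Su)$ is nonzero at $U$ is lower semicontinuous in $(\Delta,S)$. It equals $p_0$ on $\{0\}\times\Gamma S_0$, so it exceeds $p_0/2$ on $\mathcal B$ if $\rho$ and $\delta$ were chosen small enough. Outside an event of probability less than $\varepsilon<p_0/2$, this gradient equals $\nabla_zf$. Hence $P[\nabla_zf\ne0]>0$ on $\mathcal B$. □

**Proof of Theorem 2.1(c):** Let $B'Z$ be another core. We show that $\ker B'\subset\ker B$, which is trivial if $r=0$. If $r\ge1$, apply (a), with $B'$, to the valley just constructed. It yields a matrix $S$ within $\rho$ of $\Gamma S_0$ whose last $k$ columns annihilate $\ker B'$. Letting $\rho\to0$ shows that $OB$ annihilates $\ker B'$ for some $O\in\Gamma$. The inclusion follows, and symmetry gives equality. □

**Proof of Proposition 2.2:** A nonnegative polynomial of degree at most two is a sum of squares of affine functions. For $k=1$, stationary linear diffusions therefore correspond to pairs consisting of such a polynomial $q$ and an affine function $l$, with
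$$E[q(X,Z)\varphi'(Z)+l(X,Z)\varphi(Z)\mid X]=0\quad\text{for all }\varphi\in C_c^\infty.\tag{14}$$
By truncation, (14) extends to smooth $\varphi$ with bounded derivative. Write $l=l_0(x)-\vartheta z$. Taking $\varphi=1$ and $\varphi=z$ gives
$$l_0(X)=\vartheta E(Z\mid X),\qquad E(q\mid X)=\vartheta\operatorname{Var}(Z\mid X).\tag{15}$$
Thus $\vartheta\ge0$, and $\vartheta=0$ forces $(q,l)=0$. If $Z$ is dissipative, some nonzero pair satisfies (14), and division by $\vartheta$ gives (4).

Conversely, (4) defines a stationary diffusion, and $q\neq0$ by (15). The group $\Gamma$ of the centered input is finite, so its Lie algebra is zero. Lemma A.2(c) then shows that the decay space is not $\{0\}$, so it is all of $\mathbb R$. □

The next lemma is where the logistic function enters.

**Lemma A.3:** *Let $\nu$ be a law on $\mathbb R$ with finite variance. For all but countably many $v>0$ the following holds. Suppose $q(t,z)$ is a nonnegative polynomial of degree at most two, $l(t,z)$ is affine, and*
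$$\int\big[q(\tau+vz,z)\sigma''(\tau+vz)+l(\tau+vz,z)\sigma'(\tau+vz)\big]\,d\nu(z)=0\quad\text{for all }\tau\in\mathbb R.\tag{16}$$
*Then $q$ and $l$ do not involve $t$.*

*Moreover, for any $v>0$, if (16) holds with $q$ and $l$ free of $t$, then $\int[v^{-1}q\varphi'+l\varphi]\,d\nu=0$ for all $\varphi\in C_c^\infty$.*

**Proof:** The Fourier transforms of $\sigma'$ and $\sigma''$ are
$$K(\xi)=\int e^{i\xi t}\sigma'(t)\,dt=\frac{\pi\xi}{\sinh\pi\xi},\qquad J(\xi)=-i\xi K(\xi).$$
Both are meromorphic, with a simple pole at $\xi=i$. Write $q=q_2t^2+q_1(z)t+q_0(z)$ and $l=l_1t+l_0(z)$. Define meromorphic functions $R_0,R_1,R_2$ by
$$\sum_{a=0}^2R_a(\omega)z^a=\big[-q_2J''-iq_1(z)J'+q_0(z)J-il_1K'+l_0(z)K\big](-\omega/v).$$
Taking the Fourier transform of (16) in $\tau$ gives
$$\sum_{a=0}^2R_a(\omega)\int z^ae^{i\omega z}\,d\nu(z)=0\quad\text{for all real }\omega.\tag{17}$$

Collect the vectors $(R_0,R_1,R_2)$ arising from all $v>0$ and all solutions of (16), and take their span over the field of meromorphic functions on $\mathbb C$. This span does not contain $(1,0,0)$. Otherwise (17) would make the characteristic function of $\nu$ vanish off a discrete set. Hence there are meromorphic functions $m_1,m_2$, depending only on $\nu$, such that
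$$R_0+m_1R_1+m_2R_2\equiv0\tag{18}$$
for every vector in the collection.

Exclude the countably many $v$ for which $-iv$ is a pole of $m_1$ or $m_2$. For any other $v$, examine (18) at $\omega=-iv$. Only $q_2J''$ can contribute a pole of order three, so $q_2=0$. Nonnegativity of $q$ then gives $q_1\equiv0$. Now only $l_1K'$ can contribute a pole of order two, so $l_1=0$.

For the last claim, divide (17) by $K(-\omega/v)$, which has no real zeros. This gives the stated identity for $\varphi(z)=e^{i\omega z}$. Fourier inversion extends it to $C_c^\infty$. □

**Proof of Theorem 2.3:** Part (a) follows from Theorem 2.1(a) and Proposition 2.2. For (b), suppose that $Z$ is not Pearson given $X$.

*Step 1. The Pearson property already fails on some hyperplane.*

Call an affine hyperplane $H\subset\mathbb R^d$ that meets $\Omega$ *good* if there are a nonnegative polynomial $q_H$ of degree at most two and an affine function $l_H$ on $H\times\mathbb R$, not both zero, with
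$$\int[q_H(x,z)\varphi'(z)+l_H(x,z)\varphi(z)]\,d\mu_x(z)=0\quad\text{for all }x\in H\cap\Omega,\ \varphi\in C_c^\infty .$$
Suppose every such hyperplane is good. As in (15), we can normalize $l_H=m(x)-z$, where $m(x)$ is the mean of $\mu_x$. If $Z$ is independent of $X$, the identity at one point $x$ already gives (4). So assume $d\ge2$.

After normalization, $q_H(x,\cdot)$ is determined by $\mu_x$. Indeed, the difference of two candidates integrates to zero against every bounded smooth function, and $\mu_x$ is atomless. Thus there are functions $\alpha_0,\alpha_1,\alpha_2$ on $\Omega$, not depending on $H$, with
$$q_H(x,z)=\alpha_2(x)z^2+\alpha_1(x)z+\alpha_0(x)\quad\text{for }x\in H\cap\Omega .$$
Every line lies in a hyperplane. On the intersection of any line with $\Omega$, therefore, $m$ is affine and $\alpha_j$ is a polynomial of degree at most $2-j$.

These functions are polynomials of the same degrees on $\Omega$. On an open box in $\Omega$, interpolation in each coordinate shows that they are polynomials, and restriction to a generic line bounds their total degrees. Every other point of $\Omega$ lies on a line through the box, so the same polynomials serve there.

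The resulting polynomial $q$ agrees with $q_H$ on each $H\times\mathbb R$. These hyperplanes cover $\mathbb R^d$, so $q\ge0$ everywhere. Then (4) holds, a contradiction.

Hence some hyperplane meeting $\Omega$ is not good. Choose coordinates $x=(x_1,y)$ in which it is $\{x_1=s\}$. If good hyperplanes $\{x_1=s'\}$ existed with $s'\to s$, we could normalize their coefficient vectors and pass to the limit using A.4. That would make $\{x_1=s\}$ good. We can therefore choose $s_1<\dots<s_h$ such that each $H_j=\{x_1=s_j\}$ meets $\Omega$ and is not good.

*Step 2. Hidden units with no second order relation.*

Pick a point $x^{(j)}\in H_j\cap\Omega$ for each $j$. Pick $v>0$ outside the exceptional sets of Lemma A.3 for the laws $\mu_{x^{(j)}}$. For an integer $N\ge1$ put
$$t_j=N(x_1-s_j)+vz .$$
A *relation* is an identity
$$\kappa_0+\sum_{j=1}^h\int\big[q_j\sigma''(t_j)+l_j\sigma'(t_j)+\kappa_j\sigma(t_j)\big]\,d\mu_x(z)=0\quad\text{for all }x\in\Omega,\tag{19}$$
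where the $q_j$ are nonnegative polynomials of degree at most two in $(x,z)$, the $l_j$ are affine, and the $\kappa_j$ are constants. By A.4, (19) holds on all of $\Omega$ as soon as it holds almost surely. We claim that for some $N$ the only relation is the zero one.

Suppose each $N$ has a nonzero relation. Express $q_j$ and $l_j$ in the coordinates $(t_j,y,z)$. Scale the combined vector of coefficients to unit length, and pass to a subsequence along which it converges.

Fix $j$, $\tau\in\mathbb R$ and $(s_j,y)\in\Omega$, and evaluate (19) at $x=(s_j+\tau/N,y)$. Then $t_j=\tau+vz$, while $t_i\to+\infty$ for $i<j$ and $t_i\to-\infty$ for $i>j$. Since $\sigma'$ and $\sigma''$ decay exponentially, the integrands are bounded by a constant times $1+z^2$ and converge locally uniformly in $z$. By A.4, the limiting coefficients satisfy
$$\kappa_0+\sum_{1\le i<j}\kappa_i+\int\big[q_j(t,y,z)\sigma''(t)+l_j(t,y,z)\sigma'(t)+\kappa_j\sigma(t)\big]_{t=\tau+vz}\,d\mu_{(s_j,y)}(z)=0 .$$

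Letting $\tau\to\pm\infty$ shows that all the $\kappa$'s vanish. So $(q_j,l_j)\ne0$ for some $j$. Lemma A.3, applied at $x^{(j)}$, shows that the coefficient of $t^2$ in $q_j$ and the coefficient of $t$ in $l_j$ are zero. Since $q_j\ge0$, it does not involve $t$ at all. The last part of Lemma A.3, applied at every point of $H_j\cap\Omega$, now shows that $H_j$ is good. This contradiction proves the claim.

*Step 3. Choice of the target.*

Fix $N$ as in Step 2. Let $w^\dagger$ have $W_ju=t_j$, $a_0=0$ and $a_1=\dots=a_h=1$. Then $\partial f/\partial z=v\sum_j\sigma'(t_j)>0$.

The components of $\nabla_wf(U,w^\dagger)$ are $1$, $\sigma(t_j)$, and the entries of $U\sigma'(t_j)$. By Step 2, their conditional expectations given $X$ are linearly independent. Thus $g\mapsto E[g(X)\nabla_wf]$ maps $C_c^\infty(\Omega)$ onto the weight space. Choose $g_0\in C_c^\infty(\Omega)$ with $E[g_0\nabla_wf]=E[f\nabla_wf]$.

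There is also a function $g_1\in C_c^\infty(\Omega)$ such that $E[g_1\nabla_wf]=0$ and each matrix
$$P_j=E[g_1(X)\,UU^T\sigma''(t_j)]$$
is positive definite. Otherwise, separation would give positive semidefinite matrices $Q_j$, not all zero, such that $\sum_j\operatorname{tr}(Q_jP_j)=0$ whenever $E[g_1\nabla_wf]=0$. Then $\sum_jE[U^TQ_jU\,\sigma''(t_j)\mid X]$ would be a linear combination of the components of $E[\nabla_wf\mid X]$. That is a nonzero relation, contrary to Step 2.

Take $g=g_0-Rg_1$. For every $R$, $\nabla\lambda(w^\dagger)=0$. The mixed derivatives of $f$ in $a_j$ and $W_j$ are the entries of $U\sigma'(t_j)$, which are orthogonal to $g_1(X)$. Listing the output weights first, we get
$$\nabla^2\lambda(w^\dagger)=\mathcal H_0+2R\operatorname{diag}(0,P_1,\dots,P_h),$$
where $\mathcal H_0$ does not depend on $R$. The output block of $\mathcal H_0$ is twice the Gram matrix of $1,\sigma(t_1),\dots,\sigma(t_h)$, which is positive definite. Its Schur complement in $\nabla^2\lambda(w^\dagger)$ is positive definite for large $R$, and hence so is $\nabla^2\lambda(w^\dagger)$. □

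**Proof of Theorem 2.4:** Condition (4) is unchanged by invertible affine changes of $x$, and by replacing $z$ with a nonzero multiple of $z$ plus an affine function of $x$. It thus depends only on the direction in which $z$ varies.

For the standard normal law, (4) holds in every direction with $m=0$ and $q=1$. For the spherical Student law with $\nu>2$ degrees of freedom, it holds with $m=0$ and
$$q=\frac{\nu+|x|^2+z^2}{\nu+d-1}.$$
Both families are closed under marginalization, so any proper subset of coordinates can be eliminated one at a time.

Conversely, let $S$ be dissipative in every direction, and standardize it to have mean zero and identity covariance. Fix a unit vector $e$. By Proposition 2.2 and (15), the conditional mean of $e^TS$ given the projection of $S$ on $e^\perp$ is affine. It is zero, because the two are uncorrelated. The characteristic function $\chi$ of $S$ therefore satisfies $e^T\nabla\chi(\xi)=0$ whenever $e\perp\xi$. Hence $\chi$ is radial, as in Eaton (1986), and the density has the form $P(|x|^2+z^2)$.

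Average (4) over orthogonal maps of $x$ and the reflection of $z$. We may then take $q=az^2+b|x|^2+c$, with $a,b,c\ge0$ not all zero. Identity (4) says that $\partial_z(qP)=-zP$ in the sense of distributions. On the region $z>0$, $x\ne0$, where $q>0$, change coordinates to $x$ and $s=|x|^2+z^2$. This gives
$$P'(s)=-\frac{(1+2a)\,P(s)}{2\,[as+(b-a)|x|^2+c]},\qquad 0<|x|^2<s .$$
It follows that $P$ is smooth and nowhere zero on $(0,\infty)$. The left side does not involve $x$, so $a=b$.

If $a=0$, then $P\propto e^{-s/(2c)}$ and the law is normal. If $a>0$, then $P\propto(as+c)^{-1-1/(2a)}$. Integrability requires $c>0$, so the law is Student $t$. Finite variance requires more than two degrees of freedom. □

**Proof of Corollary 3.1:** (a) The unique interior minimizer $w^*$ is a strict local minimum. Theorem 2.1(a) gives $V=0$, so (2) holds. Hence $T_n$ and its bootstrap version have the common limit $N^TQN$, where
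$$Q=\sum_{i=1}^kE\big[\nabla_w(\partial f/\partial z_i)\,\nabla_w(\partial f/\partial z_i)^T\big].$$
At $V=0$, the derivative of $\partial f/\partial z_i$ with respect to $V_{ji}$ equals the derivative of $f$ with respect to the $j$th first layer bias. This is not almost surely zero, because the score covariance is nonsingular. So $Q\ne0$, and the limit has a continuous distribution function that is strictly increasing on $(0,\infty)$. The rejection probability therefore tends to $\alpha$.

(b) The function $g$ and the logistic function and its derivatives are bounded, $E|U|^2<\infty$, and $\epsilon$ is independent of $U$. These facts give the smoothness and domination conditions. Positive definiteness of the Hessian gives a unique interior minimizer on a small ball around $w^\dagger$. The score covariance is
$$4E\big[(1+(g-f)^2)\nabla_wf\,\nabla_wf^T\big],$$
which is nonsingular by Step 3 of the proof of Theorem 2.3. The WR conditions thus hold, and the bootstrap critical value is bounded in probability. On the other hand,
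$$T_n/n\to E[\partial f(U,w^\dagger)/\partial z]^2>0\quad\text{a.s.}$$
The rejection probability therefore tends to one. □

**Proof of Proposition 4.1:** Take any stationary linear diffusion. By Lemma A.1 and Fubini's theorem, $A_t$ almost surely maps the support of $U$ into itself. It therefore maps the convex hull of the support into itself.

At a vertex $u$ of that polytope, (6) shows that $\sum_{i\ge1}\zeta_iM_iu$ lies almost surely in a closed convex cone that contains no line. This random vector is symmetric, so $M_iu=0$ for $i\ge1$. The vertices span $\mathbb R^p$, so $M_i=0$ for $i\ge1$.

Now $A_t$ is deterministic and satisfies $A_tE(UU^T)A_t^T=E(UU^T)$. Its inverse is therefore bounded uniformly in $t$, and the decay space is $\{0\}$. □
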